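# BANDWIDTH SELECTION FOR SMOOTH DENSITIES UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bandwidth selection for kernel density estimation when nothing is known about the dependence among the observations. The loss is integrated squared error, the density has more Sobolev derivatives than the order of the kernel, and the candidate bandwidths lie below a cap that may tend to zero arbitrarily slowly. We build a selector from kernel estimates at perturbed bandwidths and prove an oracle inequality for every weighted point set. If the empirical measure is unbiased, the risk with the Gaussian kernel is at most $4/3+o(1)$ times that of the best candidate. This holds uniformly over all forms of dependence, in any fixed dimension, and for full bandwidth matrices. For slowly decreasing caps, no selector has a smaller worst-case factor, and no finite factor is possible when the smoothness is below the kernel order. The same selector has factor one for independent samples, stationary Markov chains with an absolute spectral gap, and stratified sampling of continuously differentiable models.

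## 1 INTRODUCTION

Kernel density estimates are a standard summary of simulation output, and such output is often not an independent sample. A Metropolis–Hastings chain repeats its values, and a steady-state simulation may have long memory. Stratification and randomized quasi-Monte Carlo (RQMC) introduce dependence on purpose. The best bandwidth balances bias against variance, and the sampling scheme can change both the constant and the order of the variance.

For independent data the problem is well understood. Cross-validation is asymptotically optimal for bounded densities (Stone 1984). Under extra smoothness, plug-in rules are more stable (Sheather and Jones 1991) and can estimate the best bandwidth at the root-$n$ relative rate (Hall et al. 1991). Li et al. (2023) propose a plug-in rule that uses only kernel values. It perturbs the bandwidth, regresses the resulting estimates on the squared bandwidth, and reads the bias from the slope. Its variance term is still the formula for independent data.

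Dependent data have been treated one model at a time. Hart and Vieu (1990) prove optimality of cross-validation under strong mixing. Hall et al. (1995) and Claeskens and Hall (2002) study functions of Gaussian processes. Sköld and Roberts (2003) and Kim et al. (2016) correct the variance for Markov chain output. Ben Abdellah et al. (2021) fit an empirical model to the variance under RQMC. Without a model there are serious obstacles. No density estimator is consistent for all ergodic processes (Adams and Nobel 1998), although a known variation bound restores consistency (Nobel et al. 1998). In inverse problems, tuning rules that ignore the noise level fail in the worst case (Bakushinskii 1984), and positive results such as Bauer and Reiß (2008) restrict the noise.

This paper shows that bandwidth perturbation makes a variance formula unnecessary, and determines the exact cost of not having one. Suppose that the density is smoother than the order of the kernel, and that the candidate bandwidths lie below a cap tending to zero. We prove the following for a single selector.

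1. For every weighted point set, it minimizes squared bias plus realized squared sampling error, up to a factor $1+o(1)$ (Theorem 1).
2. For every unbiased sampling scheme, its risk is at most $2+o(1)$ times the best mean integrated squared error (MISE) among the candidates. For the Gaussian kernel the factor is $4/3+o(1)$ (Theorems 2 and 3).
3. For caps that decrease more slowly than every power of $n$, the constant $4/3$ is the exact minimax value. If the smoothness is below the kernel order, the minimax value tends to infinity (Theorem 4).
4. The factor is one whenever fixed frequencies carry a negligible share of the best MISE, as they do in several standard simulation designs (Corollary 1).

We know of no earlier bandwidth selector with a bounded risk ratio under arbitrary dependence.

Several ingredients have precedents. Extrapolation in the bandwidth goes back to Schucany and Sommers (1977). Regression on the bandwidth is used by Ruppert (1997) and Li et al. (2023). Choosing the estimate closest to a higher-order estimate is the idea of Devroye's (1989) double kernel method. Our stopping rule resembles that of Lepskii (1991), but its threshold involves no variance. Commutativity of convolutions is also central in Goldenshluger and Lepski (2011).

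Section 2 gives the setting. Section 3 defines the selector and proves the deterministic inequality. Section 4 bounds the risk, and Section 5 proves the lower bounds. Section 6 treats specific sampling schemes, and Section 7 concludes.

## 2 SETTING AND MOTIVATION

The data are points $X_1,\ldots,X_n\in\mathbb R^d$ with weights $w_i\ge0$ that sum to one. Put $\mu=\sum_i w_i\delta_{X_i}$. A *sampling scheme for a density $f$* is any joint law of the points and weights such that $\mathbb E\mu(E)=\int_E f$ for all Borel sets $E$. With equal weights, it suffices that each $X_i$ has density $f$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$. The Fourier transform of a function or measure $u$ is $\varphi_u(\xi)=\int e^{i\xi^\top x}u(dx)$. For a symmetric positive definite matrix $H$, the kernel density estimator is

$$\hat f_H(x)=(K_H\mu)(x)=\frac1{\det H}\sum_{i=1}^n w_iK\big(H^{-1}(x-X_i)\big).\tag{1}$$

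Here $K_H$ denotes the convolution operator with Fourier symbol $\varphi_K(H\xi)$. The kernel $K\in L^1\cap L^2$ is real and even. It has order $2r$ for an integer $r\ge1$, meaning that for some positive $c_0,c_1,c_2$,

$$c_1|\xi|^{2r}\le|1-\varphi_K(\xi)|\le c_2|\xi|^{2r}\qquad\text{for }|\xi|\le c_0.\tag{2}$$

The Gaussian, Epanechnikov and rectangular kernels have $r=1$.

Let $|H|$ be the operator norm, and fix a cap $\tau\in(0,1)$. The candidate set $\mathcal H$ consists of all positive definite $H$ with $|H|\le\tau$, or all such diagonal matrices, or all such multiples of the identity $I$. Define

$$\mathrm{ISE}(H)=\|\hat f_H-f\|^2,\qquad \mathrm{MISE}(H)=\mathbb E\,\mathrm{ISE}(H),\qquad \mathrm{MISE}^*=\inf_{H\in\mathcal H}\mathrm{MISE}(H).$$

A data-driven $\hat H$ is judged by its actual risk $\mathbb E\,\mathrm{ISE}(\hat H)$. The benchmark $\mathrm{MISE}^*$ is the risk of an oracle that knows both $f$ and the sampling scheme.

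For independent data with $d=r=1$, plug-in rules aim at

$$h_{\rm opt}=\left(\frac{\|K\|^2}{n\,\|f''\|^2\,(\int x^2K)^2}\right)^{1/5}.\tag{3}$$

Under dependence, even exact knowledge of (3) is not enough. Repeating every observation $m$ times leaves $\mu$ unchanged but multiplies (3) by $m^{-1/5}$. The asymptotic MISE then grows by the unbounded factor $(1+4m)/(5m^{4/5})$.

We use the perturbation idea of Li et al. (2023), but not their stated rate $n^{-4/9}$. Its derivation treats estimates computed from one sample as independent. With perturbed bandwidths of size $g$, their estimate of $f''$ has integrated variance of order $(ng^5)^{-1}$. This term enters the mean of their estimate of $\|f''\|^2$, and it diverges at $g=n^{-2/9}$.

Let $A=-\Delta$, with symbol $|\xi|^2$. Let $P_s$ have symbol $e^{-s|\xi|^2}$, so that $P_s\mu$ is the Gaussian kernel estimate with bandwidth $\sqrt{2s}$. Let $\Pi_R$ have symbol $\mathbf 1(|\xi|\le R)$. All our operators have real even symbols, so they commute and are symmetric. The smoothness class is

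$$\mathcal F(\beta,L)=\big\{\text{densities }f:\ \|(I+A)^{\beta/2}f\|\le L,\ \ \|f\|\ge1/L\big\}.$$

Every density with $\beta$ Sobolev derivatives belongs to it for some $L$. The selector will use neither $\beta$ nor $L$.

Split the error $\hat f_H-f=B_H+W_H$ into bias and sampling error by setting

$$\nu=\mu-f,\qquad B_H=K_Hf-f,\qquad W_H=K_H\nu,\qquad D(H)=\|B_H\|^2+\|W_H\|^2.$$

For any sampling scheme and fixed $H$ we have $\mathbb EW_H=0$, so $\mathbb ED(H)=\mathrm{MISE}(H)$. We write $\ell_R=\|\Pi_R\nu\|$ for the sampling error at frequencies up to $R$.

**Conventions.** In Sections 2–4, $\beta>2r$ and $f\in\mathcal F(\beta,L)$. Put

$$\delta=\min\{1,(\beta-2r)/2\},\qquad \eta=1/\log(1/\tau).$$

Then $\|A^{r+\delta}f\|\le L$. Positive constants $c,C,\tau_0$, and those implied by $O(\cdot)$, depend only on $K,d,\beta,L$. We assume $\tau\le\tau_0$, where $\tau_0$ is small enough that $\eta$ is small and $\tau^\delta\le\eta^2$.

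**Lemma 1** *For $H\in\mathcal H$, $s,R>0$, and $u$ in the domain of $A^r$,*

$$\|(I-K_H)u\|\le C|H|^{2r}\|A^ru\|,\tag{4}$$

$$|H|^{2r}\le C\|B_H\|,\tag{5}$$

$$\|(I-\Pi_R)B_H\|\le CR^{-2\delta}\|B_H\|,\tag{6}$$

$$\|P_s\nu\|\le2\|W_H\|+Cs^{-d/4}e^{-cs/|H|^2}.\tag{7}$$

*Proof.* Since $\varphi_K$ is bounded, the upper bound in (2) holds for all $\xi$ with a larger constant. This gives (4).

Choose $R_1$ with $LR_1^{-\beta}\le1/(2L)$. Then $\|\Pi_{R_1}f\|^2\ge3/(4L^2)$. Since $|\varphi_f|\le1$, there is $c'>0$ such that, for every unit vector $e$, the slab $\{|\xi|\le R_1,\ |e^\top\xi|<c'\}$ contributes at most $1/(4L^2)$ to this squared norm. Take for $e$ a leading eigenvector of $H$, so that $|H\xi|\ge|H||e^\top\xi|$. When $\tau R_1\le c_0$, condition (2) gives $\|B_H\|^2\ge c_1^2(c'|H|)^{4r}/(2L^2)$, which is (5).

By (4), $\|(I-\Pi_R)B_H\|\le C|H|^{2r}R^{-2\delta}\|A^{r+\delta}f\|$. Together with (5), this proves (6).

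Finally, choose $c_3>0$ such that $|\varphi_K(\xi)|\ge1/2$ for $|\xi|\le c_3$. The frequencies $|\xi|\le c_3/|H|$ contribute at most $2\|W_H\|$ to $\|P_s\nu\|$. At the other frequencies we use $|\varphi_\nu|\le2$ and

$$\int_{|\xi|>c_3/|H|}e^{-2s|\xi|^2}d\xi\le Cs^{-d/2}e^{-c_3^2s/|H|^2}.$$

This proves (7). □

The cap is a weak restriction. For fixed $f$, we have $|\varphi_f|\ge1/2$ near the origin. Hence (2) gives (5) on any bounded range of $|H|$, with a constant depending on $f$ and the range. The Riemann–Lebesgue lemma keeps $\|B_H\|$ away from zero for large $|H|$. Every bandwidth with $|H|>\tau$ therefore has MISE at least $c_f\tau^{4r}$. With $\tau=1/\log n$, the cap eventually has no effect on the oracle whenever the best MISE decays at some polynomial rate.

## 3 BANDWIDTH SELECTOR BY EXTRAPOLATION

For a scale $s>0$, compute the $r+1$ Gaussian estimates $P_s\mu,P_{2s}\mu,\ldots,P_{(r+1)s}\mu$. At each $x$, interpolate their values by a polynomial of degree $r$ in the squared bandwidth. Its intercept is $M_s\mu$, and its leading coefficient is a fixed multiple of $S_s\mu$, where

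$$M_s=I-(I-P_s)^{r+1},\qquad S_s=s^{-r}P_s(I-P_s)^r.\tag{8}$$

For $r=1$ these are $M_s\mu=2P_s\mu-P_{2s}\mu$ and $S_s\mu=(P_s\mu-P_{2s}\mu)/s$. This is the regression of Li et al. (2023) with two design points.

The function $S_s\mu$ estimates $A^rf$, which does not depend on $s$. Once $s$ is small, a visible change in $S_s\mu$ must therefore come from sampling error, whatever its source. We reduce $s$ until such a change appears, and use the intercept at a slightly larger scale as a pilot estimate.

---

**Algorithm 1** Bandwidth selection by extrapolation

**Input:** weighted points $\mu$, a kernel $K$ of order $2r$, and a cap $\tau$. Set $\eta=1/\log(1/\tau)$.

**Scale selection:** let $\hat s$ be the first $s$ in the sequence $\tau/2,\tau/4,\ldots$ for which $\|S_s\mu-S_\tau\mu\|>\eta$.

**Extrapolation:** set $\tilde f=M_{4\hat s}\mu$.

**Bandwidth selection:** let $\hat H$ minimize $J(H)=\|\hat f_H-\tilde f\|^2$ over $\mathcal H$.

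**Output:** the bandwidth $\hat H$ and the estimate $\hat f_{\hat H}$.

---

The algorithm depends only on $\mu$, $K$ and $\tau$. It needs no ordering of the points, no replications and no effective sample size. For Gaussian $K$, all the squared norms are finite sums of normal densities evaluated at the differences $X_i-X_j$.

Both $\hat s$ and $\hat H$ exist. First, $s^rS_s\mu$ is a kernel estimate with bandwidth $\sqrt s$ and a fixed nonzero Schwartz kernel. So $s^{2r+d/2}\|S_s\mu\|^2$ tends to a positive multiple of $\sum_x\mu(\{x\})^2$ as $s\to0$, and the search stops. Second, $|\varphi_K|\ge|\varphi_F|/2$ for a probability density $F$ whose transform is supported near zero. Hence $\|\hat f_H\|^2\ge c\sum_iw_i^2/\det H$. The continuous function $J$ thus tends to infinity as $\det H\to0$, and it attains its minimum. We fix a measurable minimizer.

The next lemma compares the pilot with every candidate at once. Write $M=M_{4\hat s}$ and $z=M\nu$, so that $\tilde f-f=z+(Mf-f)$.

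**Lemma 2** *For every $\mu$ and every $H\in\mathcal H$,*

$$\|(I-M)B_H\|+\|z-MW_H\|+\|Mf-f\|\le C\eta\sqrt{D(H)}.$$

*Proof.* Put $\lambda=|\xi|^2$ and $y=s\lambda$. Since $(1+y)^{-1}\le(1-e^{-y})/y\le1$, the symbols $m_s$ of $M_s$ and $\sigma_s$ of $S_s$ satisfy

$$0\le1-m_s\le\min(1,y)^{r+1},\qquad m_s\le(r+1)e^{-y},\qquad \frac{\lambda^re^{-y}}{(1+y)^r}\le\sigma_s\le\min(\lambda^r,s^{-r}e^{-y}).$$

In particular, $\lambda^r-\sigma_s\le C\lambda^r\min(1,y)$ and $\lambda^rm_{2s}\le C\sigma_s$. Therefore, for all $s>0$,

$$\|S_sf-A^rf\|\le Cs^\delta,\qquad\|A^r(I-M_s)f\|\le Cs^\delta,\qquad\|(I-M_s)f\|\le Cs^{r+\delta},\tag{9}$$

$$\|S_s\nu\|\le s^{-r}\|P_s\nu\|,\qquad\|A^rM_{2s}\nu\|\le C\|S_s\nu\|.\tag{10}$$

Now write $s=\hat s$, $h=|H|$ and $\rho=\sqrt{D(H)}$. By (5), $h^{2r}\le C\rho$.

*First term.* By (4) and (9),

$$\|(I-M)B_H\|=\|(I-K_H)(I-M)f\|\le Ch^{2r}\tau^\delta\le C\eta\rho.$$

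*Second term.* The stopping rule gives $\|S_{2s}\mu-S_\tau\mu\|\le\eta$. By (9) and (10),

$$\|A^rz\|\le C\|S_{2s}\nu\|\le C\big(\eta+\tau^\delta+\tau^{-r}\|P_\tau\nu\|\big).$$

Since $h\le\tau$, inequality (7) gives

$$\|P_\tau\nu\|\le2\rho+Ch^{-d/4}e^{-c/h}\le2\rho+Ch^{2r}\le C\rho.$$

Also $MW_H=K_Hz$. Hence, by (4),

$$\|z-MW_H\|\le Ch^{2r}(\eta+\tau^{-r}\rho)\le C(\eta+\tau^r)\rho\le C\eta\rho.$$

*Third term.* By (9), $\|Mf-f\|\le Cs^{r+\delta}$. If $h^{2r}\ge s^{r+\delta/2}$, this is at most $C\tau^{\delta/2}h^{2r}\le C\eta\rho$.

Otherwise $s/h^2>s^{-\delta/(2r)}$, and (7) gives $\|P_s\nu\|\le2\rho+Cs^{r+1}$. Now use the fact that the algorithm stopped at $s$. By (9), (10) and $\|P_\tau\nu\|\le\|P_s\nu\|$,

$$\eta<\|S_s\mu-S_\tau\mu\|\le C\tau^\delta+2s^{-r}\|P_s\nu\|\le C\tau^\delta+4s^{-r}\rho.$$

Since $C\tau^\delta\le\eta/2$, we obtain $s^r\le8\rho/\eta$. Thus $s^{r+\delta}\le8\tau^\delta\rho/\eta\le8\eta\rho$. □

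The resulting oracle inequality involves no probability.

**Theorem 1** *Let $K$ have order $2r$, let $\beta>2r$, and let $\tau\le\tau_0$. For every weighted point set $\mu$ and every $f\in\mathcal F(\beta,L)$,*

$$D(\hat H)\le(1+C\eta)\inf_{H\in\mathcal H}D(H).\tag{11}$$

*Moreover, for every $R\ge C$,*

$$\mathrm{ISE}(\hat H)\le\big(1+C\eta+CR^{-2\delta}\big)\inf_{H\in\mathcal H}\mathrm{ISE}(H)+CR^{2\delta}\ell_R^2.\tag{12}$$

*Proof.* The operator $M$ is a contraction, so Lemma 2 gives

$$\|z\|\le\|W_H\|+C\eta\sqrt{D(H)}\qquad\text{for all }H\in\mathcal H.\tag{13}$$

It also gives

$$\langle B_H,W_H-z\rangle=\langle(I-M)B_H,W_H\rangle-\langle B_H,z-MW_H\rangle=O(\eta D(H)).$$

Since $\hat f_H-\tilde f=B_H+(W_H-z)-(Mf-f)$, it follows that

$$J(H)=D(H)-2\langle W_H,z\rangle+\|z\|^2+O(\eta D(H)).$$

The term $\langle W_H,z\rangle$ need not be small, but it hardly depends on $H$. Indeed, for $H,G\in\mathcal H$, symmetry of $M$ and Lemma 2 give

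$$\langle W_H-W_G,z\rangle=\langle W_H,z-MW_G\rangle-\langle W_G,z-MW_H\rangle=O\big(\eta\sqrt{D(H)D(G)}\big).$$

Therefore

$$J(H)-J(G)=D(H)-D(G)+O\big(\eta(D(H)+D(G))\big).$$

Taking $H=\hat H$ gives $(1-C\eta)D(\hat H)\le(1+C\eta)D(G)$, which proves (11).

Next split the inner product $\langle B_H,W_H\rangle$ at frequency $R$. By (6),

$$|\mathrm{ISE}(H)-D(H)|=2|\langle B_H,W_H\rangle|\le2\|B_H\|\,\|\Pi_RW_H\|+CR^{-2\delta}D(H).\tag{14}$$

Since $\|\Pi_RW_H\|\le C\ell_R$, the right side is at most $CR^{-2\delta}D(H)+CR^{2\delta}\ell_R^2$. Take $R$ large enough that the coefficient of $D(H)$ is at most $1/2$. Applying this bound on both sides of (11) proves (12). □

Inequality (12) also covers deterministic quasi-Monte Carlo points, chains started out of equilibrium, and self-normalized importance weights. Consider any sequence of point sets with $\tau\to0$. If $\ell_R^2=o(\inf_{\mathcal H}\mathrm{ISE})$ for each fixed $R$, then $\mathrm{ISE}(\hat H)/\inf_{\mathcal H}\mathrm{ISE}\to1$.

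## 4 RISK OF THE SELECTED BANDWIDTH

Taking expectations in (11) gives $\mathbb ED(\hat H)\le(1+C\eta)\mathrm{MISE}^*$. The cross term $\langle B_{\hat H},W_{\hat H}\rangle$, however, need not have mean zero. Its size is controlled by the share of the oracle risk that lies at low frequencies.

**Theorem 2** *Under the assumptions of Theorem 1, consider any sampling scheme for $f$. For $1\le R\le\tau^{-1/2}$, put $p=\min\{1,\mathbb E\ell_R^2/\mathrm{MISE}^*\}$. Then*

$$\frac{\mathbb E\,\mathrm{ISE}(\hat H)}{\mathrm{MISE}^*}\le1+2\sqrt{p(1-p)}+C\big(\sqrt\eta+R^{-2\delta}\big).$$

*In particular, the ratio is at most $2+C\sqrt\eta$. The pilot satisfies $\mathbb E\|\tilde f-f\|^2\le(1+C\eta)\mathrm{MISE}^*$.*

*Proof.* For $|\xi|\le R$ we have $|H\xi|^2\le\tau$, so $|1-\varphi_K(H\xi)|\le C\tau^r\le\eta$. Hence

$$\|\Pi_RW_H-\Pi_R\nu\|\le\eta\,\ell_R.\tag{15}$$

It follows that $\|B_{\hat H}\|^2+\ell_R^2\le(1+C\eta)D(\hat H)$. Put $x=\mathbb E\|B_{\hat H}\|^2/\mathrm{MISE}^*$ and $y=\mathbb E\ell_R^2/\mathrm{MISE}^*$. Then $x+y\le1+C\eta$, so $xy\le p(1-p)+C\eta$.

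By (14), (15) and the Cauchy–Schwarz inequality, the risk ratio is at most

$$(1+CR^{-2\delta})(1+C\eta)+2(1+\eta)\sqrt{xy}.$$

This proves the first claim, and $R=\tau^{-1/2}$ gives the second. The last claim follows from (13) and the bound on $\|Mf-f\|$ in Lemma 2. □

The factor 2 can be lowered for kernels satisfying

$$r=1,\qquad\varphi_K(\xi)=k(|\xi|^2),\qquad k\text{ nonnegative and convex on }[0,\infty).\tag{16}$$

This includes the Gaussian kernel and its square-integrable scale mixtures with finite variance, such as the univariate Laplace and logistic kernels.

**Theorem 3** *Suppose $K$ satisfies (16) and $\beta>2$. As $\tau\to0$,*

$$\mathbb E\,\mathrm{ISE}(\hat H)\le\Big(\frac43+o(1)\Big)\mathrm{MISE}^*,$$

*uniformly over $n$, over $f\in\mathcal F(\beta,L)$, and over all sampling schemes for $f$.*

*Proof.* The function $k$ is convex and tends to zero, so it is nonincreasing. By convexity and (2), $(1-k(u))/u$ has a limit $\kappa\in(0,\infty)$ as $u\downarrow0$. Put

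$$\zeta=\eta+\sup_{0<u\le\tau}\Big|\frac{1-k(u)}{\kappa u}-1\Big|,$$

which tends to zero with $\tau$. Let $R=\tau^{-1/2}$ and $v=\Pi_R\nu$.

We index the candidates by $T=H^2$, which ranges over a convex set. Let $b_T$ have Fourier transform $-\kappa\,\xi^\top T\xi\,\varphi_f(\xi)\mathbf 1(|\xi|\le R)$, and put

$$Y_T=b_T+(I-\Pi_R)W_H.$$

The two summands are orthogonal. The definition of $\zeta$ and (6) give $\|B_H-b_T\|\le C\zeta\|B_H\|$. Together with (15), this yields

$$\|Y_T\|^2+\|v\|^2=(1+O(\zeta))D(H),\qquad\mathrm{ISE}(H)=\|Y_T+v\|^2+O(\zeta D(H)).\tag{17}$$

Fix a deterministic $H\in\mathcal H$. Write $T=H^2$, $\hat T=\hat H^2$, $Y=Y_T$ and $\hat Y=Y_{\hat T}$. For $0<\theta<1$, let $T_\theta=(1-\theta)\hat T+\theta T$.

At frequencies $|\xi|\le R$, the transform of $Y_T$ is linear in $T$. At the other frequencies it equals $k(\xi^\top T\xi)\varphi_\nu(\xi)$, and $k$ is nonnegative and convex. Consequently

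$$\|Y_{T_\theta}\|\le\|(1-\theta)\hat Y+\theta Y\|.$$

By (11) and (17), $\|\hat Y\|^2+\|v\|^2$ exceeds its infimum over all candidates by at most $C\zeta D(H)$. Hence

$$\|\hat Y\|^2\le\|\hat Y+\theta(Y-\hat Y)\|^2+C\zeta D(H).$$

Also $\|Y-\hat Y\|^2\le CD(H)$. Expanding the square and taking $\theta=\sqrt\zeta$ gives

$$\langle\hat Y,\hat Y-Y\rangle\le C\sqrt\zeta\,D(H).\tag{18}$$

The following identity holds for any three vectors in a real Hilbert space:

$$\|\hat Y+v\|^2=\frac43\Big(\|Y\|^2+\|v\|^2+\langle Y,v\rangle\Big)+4\langle\hat Y,\hat Y-Y\rangle-\frac13\|2Y+v-3\hat Y\|^2.$$

Here $\langle Y,v\rangle=\langle b_T,v\rangle$. Using (11), (17) and (18), we obtain

$$\mathrm{ISE}(\hat H)\le\Big(\frac43+C\sqrt\zeta\Big)D(H)+\frac43\langle b_T,v\rangle.$$

The function $b_T$ is deterministic and $\mathbb Ev=0$. Take expectations and then the infimum over $H$. □

## 5 LOWER BOUNDS

We now show that the constant, the smoothness threshold and the cap are all needed. Define the minimax risk ratio

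$$\Gamma_n(\beta,L)=\inf_{\check H}\ \sup_{f\in\mathcal F(\beta,L)}\ \sup_{\text{schemes for }f}\ \frac{\mathbb E\,\mathrm{ISE}(\check H)}{\mathrm{MISE}^*}.$$

The infimum is over all data-driven positive definite matrices. A rule may use $n$, $\beta$ and $L$, and it need not respect the cap.

**Theorem 4** *Suppose $\tau=\tau_n\to0$ and $n^a\tau_n\to\infty$ for every $a>0$. Let $L$ be sufficiently large, depending on $d$ and $\beta$.*

*(a) If $K$ is the standard Gaussian kernel and $\beta>2$, then $\Gamma_n(\beta,L)\to4/3$.*

*(b) If $K$ has order $2r$ and $0<\beta<2r$, then $\Gamma_n(\beta,L)\to\infty$.*

*Proof.* Let $f_0$ be the density proportional to $\exp(-\sqrt{1+|x|^2})$. It is a radial Schwartz function. The function $\psi=\Delta f_0$ satisfies $|\psi|\le Cf_0$ and $\int\psi=0$.

*Part (a).* Theorem 3 gives the upper bound. For the lower bound, put

$$\varepsilon=n^{-1/(d+4)},\qquad\omega^2=\varepsilon^{-1}\log(1/\varepsilon),\qquad q(x)=\frac{f_0(x)}{2d}\sum_{j=1}^d\sin(\omega x_j),$$

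$$g_0=f_0-2\varepsilon\psi,\qquad g_\pm=f_0+\varepsilon\psi\pm q.$$

For large $n$, the functions $g_0,g_+,g_-$ are densities, and $f_0,g_0\in\mathcal F(\beta,L)$. Choose one of the three uniformly at random and draw $n$ independent, equally weighted points from it. Their average is $f_0$, so this is a sampling scheme for $f_0$. The oscillation $q$ will force smoothing exactly when smoothing adds to the low-frequency error.

The transform of $q$ is a linear combination of translates of $\varphi_{f_0}$ to the points $\pm\omega e_j$, where $e_j$ are the coordinate vectors. Rapid decay of $\varphi_{f_0}$ gives two facts.

- For every fixed $a<1$, $\|\Pi_{a\omega}q\|=o(\varepsilon)$.
- On the unit ball centered at $\omega e_j$, the $L^2$ norm of $\varphi_{g_\pm}$ is bounded below, while that of $\varphi_{f_0}$ is $o(\varepsilon)$.

Fix $\gamma\in(0,1)$.

*Step 1: the oracle.* Take $t=(1+\gamma)\varepsilon$. The bandwidth $\sqrt{2t}\,I$ lies in $\mathcal H$ for large $n$. Choose $a<1$ with $a^2(1+\gamma)>1$. Then $\|P_tq\|\le o(\varepsilon)+Ce^{-ta^2\omega^2}=o(\varepsilon)$. Thus, in $L^2$,

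$$P_tg_0-f_0=(\gamma-1)\varepsilon\psi+o(\varepsilon),\qquad P_tg_\pm-f_0=(2+\gamma)\varepsilon\psi+o(\varepsilon).$$

Given the chosen density, the integrated variance is at most $C/(nt^{d/2})=o(\varepsilon^2)$. Averaging the three cases gives

$$\mathrm{MISE}^*\le\big(3+2\gamma+\gamma^2+o(1)\big)\varepsilon^2\|\psi\|^2.\tag{19}$$

*Step 2: data from $g_\pm$.* We claim that, uniformly over all positive definite $H$,

$$\|\Pi_{2\omega}(K_Hg_\pm-f_0)\|\ge(2-\gamma-o(1))\,\varepsilon\|\psi\|.\tag{20}$$

Write $\Sigma=H^2/2$, so that $K_H$ has symbol $e^{-\xi^\top\Sigma\xi}$.

Suppose first that $\operatorname{tr}\Sigma<(1-\gamma)d\varepsilon$. Then $|\Sigma|\le d\varepsilon$, and $\Sigma_{jj}<(1-\gamma)\varepsilon$ for some $j$. On the unit ball centered at $\omega e_j$,

$$\xi^\top\Sigma\xi\le\big(\omega\sqrt{\Sigma_{jj}}+\sqrt{d\varepsilon}\big)^2\le(1-\gamma)\log(1/\varepsilon)+o(1).$$

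The left side of (20) is therefore at least $c\varepsilon^{1-\gamma}$, which suffices.

Suppose next that $\operatorname{tr}\Sigma\ge(1-\gamma)d\varepsilon$. Fix $R$ and keep only the frequencies $|\xi|\le R$, where $q$ contributes $o(\varepsilon)$. The transform of $K_H(f_0+\varepsilon\psi)-f_0$ is

$$-\big[1-e^{-\xi^\top\Sigma\xi}(1-\varepsilon|\xi|^2)\big]\varphi_{f_0}(\xi).$$

For large $n$, the bracket is nonnegative and decreases when $\Sigma$ is scaled down. We may thus assume $\operatorname{tr}\Sigma=(1-\gamma)d\varepsilon$. The bracket then equals $\xi^\top\Sigma\xi+\varepsilon|\xi|^2+O(R^4\varepsilon^2)$. By radial symmetry,

$$\int_{|\xi|\le R}\xi^\top\Sigma\xi\,|\xi|^2|\varphi_{f_0}|^2d\xi=\frac{\operatorname{tr}\Sigma}{d}\int_{|\xi|\le R}|\xi|^4|\varphi_{f_0}|^2d\xi.$$

Taking the inner product with $\Pi_R\psi$ and applying the Cauchy–Schwarz inequality bounds the left side of (20) below by $(2-\gamma)\varepsilon\|\Pi_R\psi\|-o(\varepsilon)$. Since $R$ is arbitrary, (20) follows.

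Let $\mathbb E_g$ denote expectation under independent sampling from $g$. Every $K_H$ is a contraction, and $\mathbb E_{g_\pm}\|\Pi_{2\omega}(\mu-g_\pm)\|^2\le C\omega^d/n=o(\varepsilon^2)$. Hence every rule satisfies

$$\mathbb E_{g_\pm}\|\hat f_{\check H}-f_0\|^2\ge\big((2-\gamma)^2-o(1)\big)\varepsilon^2\|\psi\|^2.\tag{21}$$

*Step 3: data from $g_0$.* We may assume that the worst-case ratio of $\check H$ is at most 2. Independent sampling from $g_0$ is itself a scheme for a member of $\mathcal F(\beta,L)$. Its oracle risk is $O(\varepsilon^4)$, as the bandwidth $\varepsilon I$ shows. Therefore $\mathbb E_{g_0}\|\hat f_{\check H}-g_0\|^2=O(\varepsilon^4)$. Since $\|g_0-f_0\|=2\varepsilon\|\psi\|$,

$$\mathbb E_{g_0}\|\hat f_{\check H}-f_0\|^2\ge(4-o(1))\varepsilon^2\|\psi\|^2.\tag{22}$$

Combining (19), (21) and (22) gives

$$\liminf_n\Gamma_n(\beta,L)\ge\frac{(2-\gamma)^2}{3+2\gamma+\gamma^2}.$$

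Letting $\gamma\downarrow0$ proves (a).

*Part (b).* Now put $\omega=n^{1/(4d+4\beta)}$ and $q(x)=\omega^{-\beta}f_0(x)\sin(\omega x_1)$. For large $n$,

$$f_0\pm q\in\mathcal F(\beta,L),\qquad\|q\|\asymp\omega^{-\beta},\qquad\|A^rq\|\le C\omega^{2r-\beta}.$$

We compare two schemes, using scalar bandwidths $h$ that eventually lie below the cap.

The first is independent sampling from the target $f_0+q$. At $h=\omega^{-2}$, the bias has norm $O(\omega^{-2r-\beta})$ by (4), and the integrated variance is $O(\omega^{2d}/n)$. Its oracle risk is thus $o(\|q\|^2)$.

The second draws a random sign and then samples independently from $f_0\pm q$. Its target is $f_0$. Take $h=\omega^{-\alpha}$ with $\beta/(2r)<\alpha<1$. Then $h^{2r}=o(\|q\|)$ and $(nh^d)^{-1}=o(\|q\|^2)$. Since $h\omega\to\infty$, the Riemann–Lebesgue lemma gives

$$\|K_{hI}q\|\le C\|\Pi_{\omega/2}q\|+\|q\|\sup_{|\xi|\ge h\omega/2}|\varphi_K(\xi)|=o(\|q\|).$$

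This oracle risk is also $o(\|q\|^2)$.

For any estimator $\check f$,

$$\|q\|^2\le2\,\mathbb E_{f_0+q}\|\check f-f_0-q\|^2+2\,\mathbb E_{f_0+q}\|\check f-f_0\|^2.$$

The first expectation is the risk under the first scheme. The second is at most twice the risk under the second scheme. One of the two risks is therefore at least $\|q\|^2/6$, which proves (b). □

By Theorem 2, the pilot $\tilde f$ has factor one under every scheme. The constant $4/3$ is thus the cost of returning an ordinary Gaussian kernel estimate.

Part (b) bears on the objection that plug-in methods assume more smoothness than their kernel uses (Loader 1999). When the dependence is unknown, smoothness above the kernel order permits a bounded ratio, and smoothness below it does not.

Finally, a rule that is to work for all smooth densities cannot compete with an uncapped oracle. The argument is in the spirit of Adams and Nobel (1998).

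**Proposition 1** *Let $K$ have order $2r$. No sequence of estimators $\check f_n$ satisfies*

$$\limsup_n\ \sup_{\text{schemes for }f}\ \frac{\mathbb E\|\check f_n-f\|^2}{\inf_{h>0}\mathrm{MISE}(hI)}<\infty$$

*for every Schwartz density $f$.*

*Proof.* Put $q_j(x)=\frac12f_0(x)\sin(jx_1)$, so that $\|q_j\|$ is bounded below. Such estimators would be consistent under independent sampling from each $f_0+q_j$. Choose increasing $n_j\ge j^d$ with $\mathbb E_{f_0+q_j}\|\check f_{n_j}-f_0-q_j\|^2\le1/j$.

At sample size $n_j$, draw a random sign and sample independently from $f_0\pm q_j$. This is a scheme for $f_0$, and the risk of $\check f_{n_j}$ stays bounded away from zero. The calculation in part (b) shows that the MISE at $h=j^{-1/2}$ tends to zero, a contradiction. □

## 6 APPLICATIONS TO SIMULATION OUTPUT

The worst case in Theorem 4(a) couples low- and high-frequency errors in a particular way. Many common schemes do not, and then nothing is lost asymptotically. In this section $f$ is fixed and has $\beta>2r$ Sobolev derivatives. Write $V_n(\xi)=\mathbb E|\varphi_\nu(\xi)|^2$.

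**Corollary 1** *Let $\tau_n\to0$, and consider a sequence of sampling schemes for $f$. Suppose there are $a_n>0$ such that $V_n/a_n$ is bounded on every bounded set, uniformly in $n$, and*

$$\int\liminf_n\frac{V_n(\xi)}{a_n}\,d\xi=\infty.$$

*Then*

$$\mathbb E\,\mathrm{ISE}(\hat H)\le\mathbb E\inf_{H\in\mathcal H}\mathrm{ISE}(H)+o(\mathrm{MISE}^*)\le(1+o(1))\,\mathrm{MISE}^*.$$

*Proof.* For fixed $R$ and large $n$, (15) gives $\mathrm{MISE}^*\ge(1-\eta)^2\mathbb E\ell_R^2$. Fatou's lemma, followed by $R\to\infty$, shows that $\mathrm{MISE}^*/a_n\to\infty$. On the other hand, $\mathbb E\ell_R^2=O(a_n)$ for each fixed $R$. Take expectations in (12), let $n\to\infty$, and then let $R\to\infty$. □

The rate $a_n$ need not be known. In the following examples we take $\tau_n=1/\log n$.

**Markov chains.** Let $X_i=g(Z_i)$ have density $f$, where $(Z_i)$ is a stationary Markov chain. Suppose its transition operator $Q$ has norm $\rho<1$ on mean-zero square-integrable functions. This includes independent samples and Metropolis–Hastings chains with an absolute spectral gap.

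Put $u=e^{i\xi^\top g}-\varphi_f(\xi)$ and $y=(I-Q)^{-1}u$, and let $\|\cdot\|_\pi$ be the $L^2$ norm of the stationary law. Summing the covariances gives $nV_n(\xi)\le(1+\rho)/(1-\rho)$ and

$$\lim_n nV_n(\xi)=\|y\|_\pi^2-\|Qy\|_\pi^2\ge\frac{1-\rho}{1+\rho}\big(1-|\varphi_f(\xi)|^2\big).$$

The right side is not integrable, so Corollary 1 applies with $a_n=1/n$.

**Stratified sampling.** Let $f$ be the density of $g(U)$, where $U$ is uniform on $[0,1]^m$ and $g$ is continuously differentiable on the closed cube. Divide the cube into $n=N^m$ equal subcubes, and draw one uniform point independently from each. Taylor's formula on each subcube shows that $n^{1+2/m}V_n(\xi)$ is at most a constant times $|\xi|^2$, and that

$$n^{1+2/m}V_n(\xi)\to\frac1{12}\int_{[0,1]^m}\big|\nabla(\xi^\top g)(u)\big|^2du.$$

The limit is a nonzero nonnegative quadratic form in $\xi$. Corollary 1 applies with $a_n=n^{-1-2/m}$, although the variance no longer has the order assumed in (3).

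**Long memory.** Let $d=r=1$, and let $(X_i)$ be a stationary standard Gaussian sequence with correlations $\rho_j\sim cj^{-\alpha}$, where $c>0$ and $0<\alpha<1$. Then $\bar\rho=\sup_{j\ge1}|\rho_j|<1$. The lag-$j$ covariance of $e^{i\xi X_i}$ is $e^{-\xi^2}(e^{\rho_j\xi^2}-1)$. Hence

$$V_n(\xi)=n^{-1}(1-e^{-\xi^2})+n^{-\alpha}u_n(\xi),$$

where $u_n$ converges to a positive multiple of $\xi^2e^{-\xi^2}$ and is dominated by a multiple of $\xi^2e^{-(1-\bar\rho)\xi^2}$.

It follows that $\mathrm{MISE}^*$ equals its value for independent data, of order $n^{-4/5}$, plus $(b+o(1))n^{-\alpha}$ for some $b>0$. With $R=\sqrt{\log n}$, we also have $\mathbb E\ell_R^2=O(R/n)+(b+o(1))n^{-\alpha}$. In Theorem 2, therefore, $p\to0$ if $\alpha>4/5$ and $p\to1$ if $\alpha<4/5$. The risk ratio is at most $1+o(1)$ in both cases. At $\alpha=4/5$, the general bounds of Section 4 still apply.

Table 1 compares what different selectors assume about the sampling. Cross-validation needs less smoothness than Algorithm 1. By Theorem 4(b), that advantage depends on restricting the sampling scheme.

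Table 1: Sampling assumptions of bandwidth selectors.

| Selector | Sampling assumption |
|---|---|
| Stone (1984); Sheather and Jones (1991); Li et al. (2023) | Independent observations |
| Hart and Vieu (1990) | Strong mixing |
| Hall et al. (1995) | Function of a Gaussian process |
| Kim et al. (2016) | Markov chain or mixing sequence, with estimated autocorrelations |
| Ben Abdellah et al. (2021) | RQMC or stratification, with a fitted variance model |
| Algorithm 1 | None for Theorem 1; unbiasedness for Theorems 2 and 3 |

## 7 CONCLUSION

For densities smoother than the kernel order, and bandwidths below a cap tending to zero, perturbing the bandwidth gives enough information to select it without a model for the dependence. With the Gaussian kernel and a slowly decreasing cap, the exact worst-case cost is a factor of $4/3$ in risk. The selector that attains it loses nothing asymptotically in several standard simulation designs.

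The results are asymptotic, and we report no numerical experiments. The remainders decay slowly because $\eta$ is chosen without knowledge of $\beta$. The proofs use only that $\eta$ is small and $\tau^\delta\le\eta^2$, so $\eta=\sqrt\tau$ is allowed when $\beta\ge2r+2$. The boundary case $\beta=2r$ and the exact constant for kernels such as the Epanechnikov kernel are not settled here.

## REFERENCES

Adams, T. M., and A. B. Nobel. 1998. "On Density Estimation from Ergodic Processes". *The Annals of Probability* 26(2):794–804.

Bakushinskii, A. B. 1984. "Remarks on Choosing a Regularization Parameter Using the Quasi-Optimality and Ratio Criterion". *USSR Computational Mathematics and Mathematical Physics* 24(4):181–182.

Bauer, F., and M. Reiß. 2008. "Regularization Independent of the Noise Level: An Analysis of Quasi-Optimality". *Inverse Problems* 24(5):055009.

Ben Abdellah, A., P. L'Ecuyer, A. B. Owen, and F. Puchhammer. 2021. "Density Estimation by Randomized Quasi-Monte Carlo". *SIAM/ASA Journal on Uncertainty Quantification* 9(1):280–301.

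Claeskens, G., and P. Hall. 2002. "Effect of Dependence on Stochastic Measures of Accuracy of Density Estimators". *The Annals of Statistics* 30(2):431–454.

Devroye, L. 1989. "The Double Kernel Method in Density Estimation". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 25(4):533–580.

Goldenshluger, A., and O. Lepski. 2011. "Bandwidth Selection in Kernel Density Estimation: Oracle Inequalities and Adaptive Minimax Optimality". *The Annals of Statistics* 39(3):1608–1632.

Hall, P., S. N. Lahiri, and Y. K. Truong. 1995. "On Bandwidth Choice for Density Estimation with Dependent Data". *The Annals of Statistics* 23(6):2241–2263.

Hall, P., S. J. Sheather, M. C. Jones, and J. S. Marron. 1991. "On Optimal Data-Based Bandwidth Selection in Kernel Density Estimation". *Biometrika* 78(2):263–269.

Hart, J. D., and P. Vieu. 1990. "Data-Driven Bandwidth Choice for Density Estimation Based on Dependent Data". *The Annals of Statistics* 18(2):873–890.

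Kim, H. J., S. N. MacEachern, and Y. Jung. 2016. "Bandwidth Selection for Kernel Density Estimation with a Markov Chain Monte Carlo Sample". arXiv:1607.08274.

Lepskii, O. V. 1991. "On a Problem of Adaptive Estimation in Gaussian White Noise". *Theory of Probability & Its Applications* 35(3):454–466.

Li, H., L. Wang, Y. Peng, and D. Wang. 2023. "Efficient Bandwidth Selection for Kernel Density Estimation". In *Proceedings of the 2023 Winter Simulation Conference*, edited by C. G. Corlu, S. R. Hunter, H. Lam, B. S. Onggo, J. Shortle, and B. Biller. Piscataway, New Jersey: IEEE.

Loader, C. R. 1999. "Bandwidth Selection: Classical or Plug-In?". *The Annals of Statistics* 27(2):415–438.

Nobel, A. B., G. Morvai, and S. R. Kulkarni. 1998. "Density Estimation from an Individual Numerical Sequence". *IEEE Transactions on Information Theory* 44(2):537–541.

Ruppert, D. 1997. "Empirical-Bias Bandwidths for Local Polynomial Nonparametric Regression and Density Estimation". *Journal of the American Statistical Association* 92(439):1049–1062.

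Schucany, W. R., and J. P. Sommers. 1977. "Improvement of Kernel Type Density Estimators". *Journal of the American Statistical Association* 72(358):420–423.

Sheather, S. J., and M. C. Jones. 1991. "A Reliable Data-Based Bandwidth Selection Method for Kernel Density Estimation". *Journal of the Royal Statistical Society: Series B* 53(3):683–690.

Sköld, M., and G. O. Roberts. 2003. "Density Estimation for the Metropolis–Hastings Algorithm". *Scandinavian Journal of Statistics* 30(4):699–718.

Stone, C. J. 1984. "An Asymptotically Optimal Window Selection Rule for Kernel Density Estimates". *The Annals of Statistics* 12(4):1285–1297.
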